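# How many clusterings lie between space and time? The mixing path of spatio-temporal $k$-medoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deb and Karmakar cluster $n$ locations by applying $k$-medoids to a convex combination of a spatial and a spectral distance, and recommend inspecting the result as the mixing weight varies. We count the clusterings that the exact $k$-medoid solution passes through. With known spectral densities and fixed $k\ge2$, the largest possible number has order exactly $n^{k+1}$. For growing $k$ it can reach $2^{\sqrt{n/14}}$. Estimation error removes almost all of these clusterings. Consider Gaussian series of length $T$ with bounded spectra and an independent white-noise component, with $\log n\le T^{1/5}$ and the weight bounded away from 0 and 1. Up to logarithmic factors, smoothed periodograms yield at most $nT^{7/10}$ clusterings in expectation, for every $k$. Under a general-position condition on the spectra the bound improves to $nT^{1/4}$. This order is attained for a suitable $k$ when $(\log T)^3\le n\le\exp(T^{1/30})$.

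*Keywords:* $k$-medoids, Smoothed analysis, Solution path, Spatio-temporal, Spectral density

## 1. Introduction

### 1.1. A motivating example

In their study of COVID-19 incidence in US counties, Deb and Karmakar [1] combine two distances. One is geographical, and the other is the $\mathcal L_2$ distance between smoothed periodograms. A weight $\alpha$ moves the $k$-medoid clustering from purely spatial to purely temporal. The authors regard the changes along the way as part of the analysis, and they report the clusterings at $\alpha=0.1,\dots,0.9$.

This raises a question: how many different clusterings are there to see? The answer determines how much a grid of weights can miss and how sensitive a reported map is to $\alpha$. We show that it depends strongly on whether the spectra are known or estimated.

### 1.2. Relevant literature

Weighted combinations of geographical and feature dissimilarities also appear in [2]. For single and complete linkage, [3] showed that mixing two metrics produces $O(n^4)$ outputs, because these methods use only the order of the distances. That argument does not apply to $k$-medoids, which compares sums of distances. For a different parameter, the exponent in randomized seeding, [4] bounded the expected number of changes using the algorithm's own randomness.

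In parametric optimization, exponentially long solution paths go back at least to [5]. Following [6], it is known that noise shortens them. If $m$ cost coefficients in $[0,1]$ are independent with densities at most $\phi$, the expected number of Pareto-optimal solutions is $O(m^2\phi)$ [7]. A recent bound for parametric minimum cuts [8] also assumes independent edge perturbations, and expressly does not cover dependent Euclidean distances. In our problem the $\binom n2$ distances are functions of $nT$ observations. They are dependent, and for $n>2T+1$ they have no joint density.

We borrow several ideas. Gaussian integration by parts for a Gibbs measure is standard in spin glass theory [9]. The last step of our upper bound resembles the balance between edge lengths and angles in the smoothed analysis of the simplex method [10, 11], and [11] also obtains an inverse square root dependence on the noise level. Using a small worst-case instance that survives perturbation as a lower bound follows [10].

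### 1.3. Our contributions

Theorem 1 gives the exact worst-case order $n^{k+1}$ for known spectra and fixed $k\ge 2$. Theorem 2 treats estimated spectra of Gaussian series with a white-noise component, with $\log n\le T^{1/5}$ and $\alpha$ away from the endpoints. It gives a bound that is nearly linear in $n$, uniformly in $k$. By comparison, the bound of [7] would be quartic in $n$ even if the distances were independent. Theorem 3 shows that, for spectra in general position, the exponents of both $n$ and $T$ are best possible. We know of no earlier results on this count.

All results concern the exact minimizer of the $k$-medoid criterion, which the PAM algorithm used in [1] approximates.

Section 2 gives a small example, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2. Exploratory analysis of a small example

Place six locations on a line at $0,4,10,16,17,18$. Give them white-noise series with variances $5,1,11,17,18,19$, and take $k=2$. After multiplying the mixed distance by a constant, the two competitive partitions are as follows.

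| Partition | Cost |
|---|---|
| $\{1,2,3\},\{4,5,6\}$ | $12+4\min(\alpha,1-\alpha)$ |
| $\{1,2\},\{3,4,5,6\}$ | $13$ |

The purely spatial and purely temporal clusterings agree, yet every $\alpha\in(1/4,3/4)$ gives a different one. The reason is that the first cluster has different medoids at the two ends. Thus agreement at two weights does not determine what happens between them.

## 3. Methodology

### 3.1. Spatio-temporal distance matrix and its path

Let $s_1,\dots,s_n$ be distinct points in the plane, and put $a_{ij}=|s_i-s_j|$. Let $d=(d_{ij})$ be a nonzero matrix of temporal distances. The mixed distance of [1] is

$$\alpha\,\frac{d}{\|d\|_F}+(1-\alpha)\,\frac{a}{\|a\|_F}.$$

A $k$-medoid solution selects $k$ medoids and joins every other location to one of them. Its $n-k$ edges form a forest $G$ of stars, whose components are the clusters. Write $A_G=\sum_{ij\in G}a_{ij}$ and $B_G=\sum_{ij\in G}d_{ij}$. For $0<\alpha<1$, the optimal forests minimize

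$$B_G+tA_G,\qquad t=\frac{1-\alpha}{\alpha}\,\frac{\|d\|_F}{\|a\|_F}.\tag{3.1}$$

A partition is *on the path* if it is the only optimal partition for some $\alpha$. Ties therefore cannot inflate the count.

### 3.2. The path for known spectral densities

Let $d_{ij}$ be the $\mathcal L_2$ distance between the true spectral densities, and let $N_k$ be the number of partitions on the path.

**Theorem 1.** *Let $k\ge2$ and $n\ge14k^2$. Taking the maximum over all locations and spectral densities,*

$$\Big\lfloor \frac{n}{7k^2}\Big\rfloor^{k+1}\le\max N_k\le\binom nk\{1+(n-k)(k-1)\}.$$

*The lower bound holds already for moving average processes with spectral densities between 1 and 3.*

Hence $\max N_k\asymp n^{k+1}$ for fixed $k$. For $n\ge56$, the choice $k=\lfloor\sqrt{n/14}\rfloor$ gives at least $2^{\sqrt{n/14}}$ clusterings.

### 3.3. The path for estimated spectral densities

We compute the Daniell estimate on the Fourier frequencies. For $y\in\mathbb R^T$ and $\omega\in\mathbb Z_T$, let $\tilde y(\omega)=T^{-1/2}\sum_u y_ue^{2\pi\iota u\omega/T}$. The periodogram of the series $Y_i$ is $I_i=|\tilde Y_i|^2$.

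Let $K$ be the centered circular moving average over $L$ ordinates, where $L$ is the odd integer nearest to $T^{4/5}/\pi$. This corresponds to the bandwidth $T^{-1/5}$ of [1]. Put

$$\hat f_i=KI_i,\qquad \mu_i=\mathbb E\hat f_i,\qquad d_{ij}=\|\hat f_i-\hat f_j\|,$$

where the norm comes from $\langle g,h\rangle=T^{-1}\sum_\omega g(\omega)h(\omega)$. Let $\hat N_k(\varepsilon)$ count the partitions on the path with $\alpha\in[\varepsilon,1-\varepsilon]$. Write $\ell=\log(nT)$.

**Assumption 1.** *$Y_i=U_i+\xi_i$, where $\xi=(\xi_1,\dots,\xi_n)$ is standard Gaussian in $\mathbb R^{nT}$ and independent of $U=(U_1,\dots,U_n)$. Each $U_i$ is a centered stationary Gaussian series with spectral density at most $\kappa-1$.*

As in [1], unit white noise has spectral density 1. The $U_i$ may depend on each other arbitrarily. The assumption includes all independent Gaussian series with spectral densities in $[1,\kappa]$, and a common rescaling of the series does not affect the path.

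**Assumption 2.** *For some $\delta\in(0,1]$, each $\mu_j$ is at distance at least $\delta$ from the affine hull of any three or fewer of the other $\mu_i$.*

**Theorem 2.** *Suppose Assumption 1 holds. There are $C$ and $T_0$, depending only on $\kappa$, such that for $T\ge T_0$, $2\le n\le\exp(T^{1/5})$, all locations, all $k$ and all $\varepsilon\in(0,1/2)$,*

$$\mathbb E\hat N_k(\varepsilon)\le C\,nT^{7/10}\ell^{1/4}\sqrt{\log(1/\varepsilon)}.\tag{3.2}$$

*If Assumption 2 also holds, then*

$$\mathbb E\hat N_k(\varepsilon)\le C\,\delta^{-4}\,nT^{1/4}\ell^{1/4}\sqrt{\log(1/\varepsilon)}.\tag{3.3}$$

The proof treats each change of clustering as a kink in the optimal cost. Integration by parts bounds the total size of the kinks, and the sparsity of forests prevents any kink from being too small.

**Remark 1.** *The proof bounds the number of changes of the optimal forest. It uses only that $a$ is deterministic and that the solutions form a fixed family of forests. It therefore also covers haversine distances, constraints on cluster size or contiguity, and single linkage.*

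**Theorem 3.** *Let $T$ be sufficiently large and $(\log T)^3\le n\le\exp(T^{1/30})$. There are locations, a number $k$, and independent Gaussian moving average series satisfying Assumptions 1 and 2 with $\kappa=3$ and $\delta=\ell^{-2}$, such that*

$$\mathbb E\hat N_k(0.1)\ge nT^{1/4}\ell^{-9}.$$

In this class, the largest expected number of clusterings with $0.1\le\alpha\le0.9$ is thus $nT^{1/4}$, up to powers of $\log(nT)$.

## 4. Conclusion and discussion

For known spectra and fixed $k\ge2$, the path can be as long as a direct enumeration allows, up to a constant factor. In the setting of Theorem 2, the error already present in the periodogram makes it nearly linear in $n$. A long path therefore requires very long series.

Some questions remain open. Assumption 2 fails when two locations share a spectrum, as in the consistency model of [1]. Only (3.2) then applies, and without Assumption 2 we know only that the best exponent of $T$ lies between $1/4$ and $7/10$. Theorem 3 uses a growing $k$, so fixed $k$ may allow a smaller exponent. We have not bounded the number of outputs of PAM itself. Finally, the constants are not optimized, and the bounds describe rates rather than counts for a particular dataset.

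## References

[1] S. Deb, S. Karmakar, A novel spatio-temporal clustering algorithm with applications on COVID-19 data from the United States, Computational Statistics & Data Analysis (2023).

[2] M. Chavent, V. Kuentz-Simonet, A. Labenne, J. Saracco, ClustGeo: an R package for hierarchical clustering with spatial constraints, Computational Statistics 33 (2018) 1799–1822.

[3] M.-F. Balcan, T. Dick, M. Lang, Learning to link, arXiv:1907.00533.

[4] M.-F. Balcan, T. Dick, C. White, Data-driven clustering via parameterized Lloyd's families, arXiv:1809.06987.

[5] P. J. Carstensen, Complexity of some parametric integer and network programming problems, Mathematical Programming 26 (1983) 64–75.

[6] R. Beier, B. Vöcking, Random knapsack in expected polynomial time, Journal of Computer and System Sciences 69 (2004) 306–329.

[7] R. Beier, H. Röglin, B. Vöcking, The smoothed number of Pareto optimal solutions in bicriteria integer optimization, IPCO 2007. See also H. Röglin, arXiv:2010.11064.

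[8] D. Sharma, Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms, arXiv:2611.41887.

[9] M. Talagrand, Mean Field Models for Spin Glasses, Vol. I, Springer, 2011.

[10] S. Huiberts, Y. T. Lee, X. Zhang, Upper and lower bounds on the smoothed complexity of the simplex method, STOC 2023.

[11] E. Bach, S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197.

[12] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electronic Communications in Probability 18 (2013).

[13] M. Rudelson, R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, International Mathematics Research Notices (2015) 9594–9617.

[14] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters 8 (2001) 233–248.

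## 5. Proofs

### Proof of Theorem 1

For the upper bound, fix the medoids and break assignment ties by index. Each other location follows the minimum of $k$ affine functions of $\alpha$, so it switches at most $k-1$ times. Outside finitely many weights, each medoid set therefore gives at most $1+(n-k)(k-1)$ partitions. A partition on the path is the only optimal one on an open interval, so it has been counted.

For the lower bound, the medoids will be the digits of a counter that runs repeatedly up and down. We first allow arbitrary real weights and let some pairs be forbidden. A forest is *admissible* if it has $k$ stars and uses only permitted pairs. Let $\zeta(t)$ be the distance from $t$ to the nearest odd integer.

**Lemma 1.** *Let $k,q\ge2$ and $Q=q^k$. There are $n_0\le7k^2q$ points on a line, possibly coincident, and weights $b_{ij}$ on a set of permitted pairs, with the following properties for the edge costs $b_{ij}+ta_{ij}$.*

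*(a) There are $k$ disjoint sets, called cells, each containing a point whose permitted neighbours all lie in that cell.*

*(b) There are admissible forests $G_{r,X}$, for $1\le r\le q$ and $0\le X<Q$, with distinct partitions. For $t\in J_r=[r+\frac1{2Q},\,r+1-\frac1{2Q}]$, the cost of $G_{r,X}$ is*

$$H(t)+\frac{k-1}{2Q}\Big(X+\frac12-Q\zeta(t)\Big)^2,\tag{5.1}$$

*where $H$ does not depend on $X$. Every other admissible forest costs at least $1/2$ more than one of these $Q$ forests.*

*(c) If $q=2$, all $a_{ij}$ and $|b_{ij}|$ are at most $Ck^2Q$.*

*Proof.* All points lie in $[0,P]$, where $P=4(k+1)Q$. Put $M=2(q+2)P$. Only the pairs mentioned below are permitted.

*Candidates and guards.* For $u=1,\dots,k$, the group $V_u$ consists of candidates $(u,x)$ at $4uQ+q^{u-1}x$, for $0\le x<q$. Add two guards for $V_u$, at $0$ and at $P$, each permitted to join any member of $V_u$. The guard at $P$ has weights zero, and the other's weights are chosen at the end.

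A group with its guards is a cell, which gives (a). An admissible solution has a medoid in every cell, hence exactly one in each and none elsewhere. That medoid is not a guard, since the other guard could not then be served. So the medoids are $(u,x_u)$ for some digits $x_u$. Write

$$z_u=q^{u-1}x_u,\qquad y_u=4uQ+z_u,\qquad X=\sum_uz_u.$$

The two guards of a group have total spatial length $P$. Call a cost term *unary* if it is a sum of functions of single digits and does not involve $t$.

For $u\ge2$, permit all pairs between $V_1$ and $V_u$, with weight $uM$. Unused members of $V_u$ join the medoid of $V_1$. For $t\le q+1$, unused members of $V_1$ prefer the medoid of $V_2$ by a margin of at least $P$. Up to a function of $t$, these edges cost $t\sum_um'_uz_u$, with integers satisfying $\sum_u|m'_u|\le kq$.

*Product points.* For $u<v$ and $\theta=-q,\dots,q-1$, add two points, one at $0$ and one at $P$. Each has weight $M_{uv}x$ to $(u,x)$ and weight $M_{uv}(x'+\theta+\frac12)$ to $(v,x')$, where

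$$M_{uv}=M+(k-1)q^{u+v-2}/(2Q).$$

Add two more, also at $0$ and $P$, with weights $Mx$ and $M(q-1-x'+\theta+\frac12)$.

Each product point prefers the medoid with the smaller weight, by a margin of at least $M/2-(q+1)P=P$. The two points of a pair therefore choose alike, and their spatial lengths sum to $P$. Moreover,

$$\sum_{\theta=-q}^{q-1}\min\big(x,\,x'+\theta+\tfrac12\big)=q(x+x')-\tfrac12\{(x-x')^2+q^2\}.$$

Up to unary terms and a function of $t$, the product points for $(u,v)$ thus cost

$$2(M_{uv}-M)x_ux_v=(k-1)z_uz_v/Q.$$

*Clock points.* Let $R$ be the odd member of $\{q+1,q+2\}$. For $u<v$ and $1\le j\le R$, add two points at $2(u+v)Q+(-1)^jQ$, which lies between $V_u$ and $V_v$. They may join either group, with weight $-j$ times the spatial distance. Their edge costs are then $t-j$ times the distance.

Their distances to the two medoids have sum $y_v-y_u$ and absolute difference $2Q-(-1)^j(z_u+z_v)\ge Q$. Together the two points cost

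$$(t-j)(y_v-y_u)-2Q|t-j|+(-1)^j|t-j|(z_u+z_v).$$

On $J_r$ their preferences are constant, with margin at least $1/2$. Since $R$ is odd, $\sum_j(-1)^j|t-j|+\zeta(t)$ is constant on $[1,R]$. Up to unary terms and a function of $t$, all clock points together cost

$$-(k-1)X\zeta(t)+tR\sum_u(2u-k-1)z_u.$$

*Balancing points.* A point at $0$ or $P$, permitted only to $V_u$ with weight zero, contributes $tz_u$ or $-tz_u$, up to a function of $t$. At most $kq+Rk^2/2$ such points cancel all the multiples of $tz_u$ above.

Finally, choose the weights of the guards at $0$ to adjust the unary terms, so that the total is

$$(k-1)\Big\{\frac{(X+\frac12)^2}{2Q}-X\zeta(t)\Big\}$$

plus a function of $t$. This is (5.1). Let $G_{r,X}$ be the forest in which every point follows its preference on $J_r$. The margins give the last claim of (b).

The partition determines $x_u$, because the medoid is the only member of $V_u$ in the cluster of its guards. It also determines $r$, because a clock point with index $j$ joins the nearer medoid exactly when $j\le r$.

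The number of points is at most

$$kq+2k+(8q+2R)\binom k2+kq+\frac{Rk^2}2\le7k^2q.$$

For $q=2$ we have $M_{uv}\le CkQ$, and each guard weight corrects $O(k)$ terms of this size. This gives (c). □

Let $W\ge P$ bound $|b_{ij}|+(q+1)a_{ij}$ over the permitted pairs. The next lemma enforces the prohibitions by finite costs.

**Lemma 2.** *Take disjoint copies of this system and some isolated points. Allow $k$ medoids per copy and one per isolated point, counted in total. Suppose permitted pairs have costs in $[-2W,2W]$ and all other pairs cost at least $9n_0W$. Then every optimal solution consists of an admissible forest in each copy, with the isolated points as singletons.*

*Proof.* Regard an isolated point as a copy with one cell and a quota of one medoid. Suppose $p$ points are attached to their medoids through forbidden pairs. By (a), at most $p$ cells lack a medoid. If $p=0$, the claim follows.

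Otherwise, at most $p$ copies contain one of these points, and they include all copies below quota. At most $p$ further copies exceed their quota. These at most $2p$ copies together hold their total quota, so we may replace the solution on them by admissible forests. This saves at least $9n_0Wp-2p\cdot4n_0W>0$, a contradiction. □

Set $b_{ij}=10n_0W$ on the forbidden pairs, and let $\beta=1/(80n_0^2W)$. Then $|\beta b_{ij}|\le1/(8n_0)$. Consider the matrix with unit diagonal and off-diagonal entries $1-(1+\beta b_{ij})^2/2$. It is within $1/4$ in operator norm of $(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/2$. Hence it is the Gram matrix of unit vectors $v_i\in\mathbb R^{n_0}$, with

$$|v_i-v_j|=1+\beta b_{ij},\qquad\text{all Gram eigenvalues}\ \ge1/4.\tag{5.2}$$

To finish, take $q=\lfloor n/(7k^2)\rfloor$. Pad the system to $n$ points by adding points far above the line, permitted only to $V_1$ with weight zero. The variation of their distances over $V_1$ tends to zero with the height. For a large height, $G_{r,X}$ therefore remains the unique admissible optimum at the point of $J_r$ where $Q\zeta(t)=X+\frac12$. This persists after a small perturbation separating coincident points.

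Apply Lemma 2 and (5.2) to this single padded system, with $n$ in place of $n_0$ and $W$ enlarged. For small $\rho>0$, put

$$f_i(\theta)=2+\rho\sum_{h=1}^nv_{ih}\cos(h\theta).$$

These are moving average spectra in $[1,3]$, with distances proportional to $1+\beta b_{ij}$. Every solution has $n-k$ edges, so (3.1) is equivalent to minimizing $\sum(b_{ij}+ta_{ij})$ after rescaling $t$. All $qQ=q^{k+1}$ partitions are on the path. □

### Proof of Theorem 2

We use three published facts.

- **(F1)** [12] For a standard Gaussian vector $Z$ and $p\ge1$, the $L^p$ norm of $Z^\top MZ-\operatorname{tr}M$ is at most $C(\sqrt p\,\|M\|_F+p\|M\|_{\rm op})$.
- **(F2)** [13] If a vector has independent coordinates with densities at most 1, its orthogonal projection on an $r$-dimensional subspace has density at most $C^r$.
- **(F3)** [14] A nonzero polynomial $\varphi$ of degree at most $r$ in a standard Gaussian vector satisfies $\mathbb P(|\varphi|\le u\,\mathbb E|\varphi|)\le Cru^{1/r}$.

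Write $Z\lesssim x$ if, for each fixed $p$, the $L^p$ norm of $Z$ is at most $C_{p,\kappa}x$ whenever $T\ge T_0(p,\kappa)$. By Hölder's inequality such bounds may be multiplied. If $\delta<T^{-9/80}$, then (3.2) implies (3.3). So whenever Assumption 2 is used, we suppose $\delta\ge T^{-9/80}$.

Gradients are taken in $\xi$, and $|\cdot|$ is the ordinary Euclidean norm. For a real vector $h$ on $\mathbb Z_T$, let $C_h$ be the real symmetric circulant matrix whose eigenvalues are the even part of $h$. Then $\langle h,I_i\rangle=T^{-1}Y_i^\top C_hY_i$. For fixed even $h$, Parseval's identity gives

$$|\nabla_{\xi_i}\langle h,I_i\rangle|^2=\frac4T\langle h^2,I_i\rangle.\tag{5.3}$$

Define

$$E_i=\hat f_i-\mu_i,\qquad R_i=K\big(\operatorname{Re}(\tilde\xi_i\overline{\tilde Y_i})-1\big),\qquad e_*=\max_i\max(\|E_i\|,\|R_i\|).$$

Let $d_{\min}$ and $d_{\max}$ be the extreme values of $d_{ij}$ over $i\ne j$.

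**Lemma 3.** *We have $e_*\lesssim\sqrt{\ell/L}$. Hence $\max_i\|\hat f_i\|\lesssim1$ and $d_{\max}\lesssim1$. For any deterministic set of at most $n^2$ unit vectors $g$,*

$$\max_{g,i}\big(|\langle g,E_i\rangle|+|\langle g,R_i\rangle|\big)\lesssim\sqrt{\ell/T}.$$

*Proof.* For any $g$, put $h=Kg$. Both inner products are centered quadratic forms in a standard Gaussian vector of length $2T$. Their matrices have Frobenius norm at most $\kappa\|h\|/\sqrt T$ and operator norm at most $\kappa\|h\|_\infty/T$. Apply (F1) with $p=\ell\le L$.

For a unit vector $g$ we have $\|h\|\le1$ and $\|h\|_\infty\le\sqrt{T/L}$, which gives $C\sqrt{\ell/T}$. For evaluation at one frequency, $\|h\|=\sqrt{T/L}$ and $\|h\|_\infty=T/L$, which gives $C\sqrt{\ell/L}$. A maximum over at most $2e^{3\ell}$ variables increases the $L^\ell$ bound by a constant factor. □

Let $\gamma$ be the minimum of $|\nabla(B_G-B_{G'})|$ over all pairs of distinct forests on the $n$ locations.

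**Lemma 4.** *We have $1/d_{\min}\lesssim\sqrt L$ and $1/\gamma\lesssim\sqrt{TL}$. Under Assumption 2, $1/d_{\min}\lesssim1/\delta$ and $1/\gamma\lesssim\delta^{-4}\sqrt T$.*

*Proof.* *Step 1: a small-ball bound.* Let $\Omega=\{\omega:0<\omega<T/2\}$. Given $U$, the ordinates $I_j(\omega)$, $\omega\in\Omega$, are independent of each other, of the other series, and of the ordinates at $0$ and $T/2$. Each is the squared modulus of a shifted standard complex Gaussian, so its density is at most 1.

Let $m=\lfloor T/(6L)\rfloor$ and $H_r=\{(2r-1)L+1,\dots,2rL\}$ for $1\le r\le m$. For a weight vector $w\ge0$, let $\tau(w)$ be its smallest average over these blocks.

The kernel of $K^2$ is $(L-|\omega|)_+/L^2$. If $v$ equals $v_r$ on $\pm H_r$ and vanishes elsewhere, then $|K^2v|\ge|v_r|/2$ on $H_r$. Identify even vectors vanishing at $0$ and $T/2$ with $\mathbb R^\Omega$. The map $v\mapsto\sqrt w\,K^2v$ then has at least $m$ singular values of size at least $\sqrt{\tau(w)}/2$. At least $m-2$ remain after projecting out two directions in its range.

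Suppose $w$, with $\tau(w)>0$, and an affine subspace $\mathcal A$ of dimension at most two are determined by $U$ and the series other than $j$. Apply (F2) to the span of $m-2$ corresponding right singular vectors. A ball of radius $2u\sqrt m$ in that space has volume at most $(Cu)^{m-2}$. Therefore

$$\mathbb P\Big(\operatorname{dist}\big(\sqrt w\,K\hat f_j,\mathcal A\big)\le u\sqrt{m\,\tau(w)}\Big)\le(Cu)^{m-2},\tag{5.4}$$

with distance measured by $|\cdot|$. Since $m\asymp T^{1/5}\ge\log n$, a union bound over $n^4$ events only changes $C$.

Take $w=1$ and $\mathcal A=\{K\hat f_i\}$. Since $\sqrt T\,d_{ij}\ge|K(\hat f_i-\hat f_j)|$, we get $1/d_{\min}\lesssim\sqrt{T/m}\asymp\sqrt L$.

*Step 2: a vertex of low degree.* If the symmetric difference of two distinct forests touches $p$ vertices, it has at most $2(p-1)$ edges. Some vertex $i$ therefore has between one and three neighbours $j$ in it. By (5.3),

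$$|\nabla_{\xi_i}(B_G-B_{G'})|=\frac2T\big|\sqrt{I_i}\,Kg\big|,\qquad g=\sum_j\pm\frac{\hat f_i-\hat f_j}{d_{ij}}.\tag{5.5}$$

Fix one neighbour $j$. Let $\mathcal A$ pass through $\sqrt{I_i}\,K\hat f_i$, with directions $\sqrt{I_i}\,K(\hat f_i-\hat f_l)$ for the other neighbours $l$. Then (5.5) is at least

$$\frac{2}{Td_{\max}}\operatorname{dist}\big(\sqrt{I_i}\,K\hat f_j,\mathcal A\big).$$

There are at most $n^4$ choices of these indices. Also, the volume of a simplex gives

$$\mathbb P\big(\min_i\tau(I_i)\le u\big)\le nm\,(uL)^L/L!\le(Cu)^L.$$

Using (5.4) with $w=I_i$, we obtain $1/\gamma\lesssim T/\sqrt m\asymp\sqrt{TL}$.

*Step 3: general position.* Let $\tau_0=c\delta^4$, with $c=c(\kappa)$ small. Let $\mathcal E$ be the event that $e_*\le c\delta^2$ and that each $I_i$ has at most $4\tau_0T$ ordinates below $\tau_0$. We have $\sqrt{\ell/L}/\delta^2\le CT^{-3/40}$ and $\tau_0T\ge cT^{11/20}$. By Lemma 3 and the binomial Chernoff bound, $\mathbb P(\mathcal E^c)$ decays faster than any power of $T$. In view of Steps 1 and 2, it suffices to prove the bounds on $\mathcal E$.

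There $\delta/2\le d_{ij}\le C$. Divide $g$ in (5.5) by its largest absolute coefficient, which is at least $1/C$. This gives $g_1=\sum_jc_j(\hat f_i-\hat f_j)$ with $\max_j|c_j|=1$. Put

$$v=\sum_jc_j(\mathbb EI_i-\mathbb EI_j),\qquad g_0=Kv.$$

Then $\|v\|_\infty\le3\kappa$ and $\|g_1-g_0\|\le6e_*$. Assumption 2 gives

$$\delta^2\le\|g_0\|^2=\langle Kg_0,v\rangle\le3\kappa\|Kg_0\|.$$

For $S=\{\omega:I_i(\omega)\ge\tau_0\}$ and small $c$, it follows that

$$\|\mathbf 1_SKg_1\|\ge\frac{\delta^2}{3\kappa}-3\kappa\sqrt{4\tau_0}-6e_*\ge\frac{\delta^2}{6\kappa}.$$

So (5.5) is at least a constant times $\sqrt{\tau_0}\,\delta^2/\sqrt T\asymp\delta^4/\sqrt T$. □

For almost every $U$, each $B_G-B_{G'}$ with $G\neq G'$ is thus smooth with nonzero gradient on an open set of full measure. Its level sets are null, so it has no atoms. In particular, the $B_G$ are almost surely distinct.

Let $t_\nu$ be the breakpoints of the concave function $t\mapsto\min_G(B_G+tA_G)$ on $(0,\infty)$. Let $\Delta_\nu>0$ be the increase in $B_G$ of the optimal forest at $t_\nu$. These increases telescope, so

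$$\sum_\nu\Delta_\nu\le nd_{\max}.\tag{5.6}$$

Define

$$\Lambda=n\max_{i\ne j}\frac{2|\langle\hat f_i-\hat f_j,R_i-R_j\rangle|+4(\|\hat f_i\|+\|\hat f_j\|)/L}{d_{ij}}.$$

**Lemma 5.** *For every continuous function $w\ge0$ on $(0,\infty)$, which may depend on $U$,*

$$\mathbb E\Big[\gamma^2\sum_\nu\frac{w(t_\nu)}{\Delta_\nu}\,\Big|\,U\Big]\le\mathbb E[\Lambda\mid U]\int_0^\infty w(t)\,\frac{dt}t.$$

*Proof.* Condition on $U$ throughout. Let $\mathcal L$ be the Ornstein–Uhlenbeck operator, that is, the Laplacian minus $\xi\cdot\nabla$. Direct differentiation gives $\mathcal L\hat f_i=-2R_i$. Also, (5.3) gives $|\nabla\hat f_i(\omega)|^2\le4\hat f_i(\omega)/L$.

Temporarily replace $d_{ij}$ by $d_{ij}^\eta=(d_{ij}^2+\eta^2)^{1/2}$. By the chain rule,

$$\mathcal Ld_{ij}^\eta\le\frac{-2\langle\hat f_i-\hat f_j,R_i-R_j\rangle+4(\|\hat f_i\|+\|\hat f_j\|)/L}{d_{ij}^\eta}.$$

Hence $\mathcal LB_G^\eta\le\Lambda$ for every $G$.

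For $\lambda>0$, let $p_G$ be the probabilities on the solutions proportional to $e^{-\lambda(B_G^\eta+tA_G)}$. Put

$$V=-\frac1\lambda\log\sum_Ge^{-\lambda(B_G^\eta+tA_G)},\qquad \Psi_\lambda(t)=\lambda\sum_{\{G,G'\}}p_Gp_{G'}\,|\nabla B_G^\eta-\nabla B_{G'}^\eta|^2.$$

Then $\mathcal LV=\sum_Gp_G\,\mathcal LB_G^\eta-\Psi_\lambda(t)$. The derivatives of $V$ grow at most polynomially, so Gaussian integration by parts gives $\mathbb E\mathcal LV=0$. Hence

$$\mathbb E\Psi_\lambda(t)\le\mathbb E\Lambda.\tag{5.7}$$

By Fatou's lemma, (5.7) also holds with $\eta=0$, which we now take.

Fix a realization with distinct $B_G$. Choose small disjoint intervals $J$ around the breakpoints. Let $G$ be the optimal forest just to the left of $t_\nu$. The optimal spatial length drops by $\Delta_\nu/t_\nu$ at $t_\nu$. So every forest $G'$ optimal at $t_\nu$ satisfies $0\le A_G-A_{G'}\le\Delta_\nu/t_\nu$. All other forests have weights exponentially small in $\lambda$ on $J$. Therefore, uniformly on $J$ as $\lambda\to\infty$,

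$$-\frac{dp_G}{dt}=\lambda p_G\sum_{G'}p_{G'}(A_G-A_{G'})\le\frac{\Delta_\nu}{t_\nu}\,\lambda p_G(1-p_G)+o(1).$$

Now $p_G$ tends to 1 at the left end of $J$ and to 0 at the right end. Moreover, $\Psi_\lambda\ge\gamma^2\lambda p_G(1-p_G)$. Integrating over $J$ gives

$$\liminf_{\lambda\to\infty}\int_J\Psi_\lambda(t)\,dt\ge\frac{\gamma^2t_\nu}{\Delta_\nu}.$$

Since the intervals can be arbitrarily short,

$$\liminf_{\lambda\to\infty}\int_0^\infty\Psi_\lambda(t)\,w(t)\,\frac{dt}t\ge\gamma^2\sum_\nu\frac{w(t_\nu)}{\Delta_\nu}.$$

Take expectations and use Fatou's lemma and (5.7). □

It remains to handle the random normalization in (3.1). Put $D^2=\mathbb E[\|d\|_F^2\mid U]$, $t_*=D/\|a\|_F$ and $h=\log(1/\varepsilon)$. Choose

$$w(t)=\big\{1+h^{-2}\log^2(t/t_*)\big\}^{-1},\qquad\text{so that}\quad\int_0^\infty w(t)\,\frac{dt}t=\pi h.$$

For $\alpha\in[\varepsilon,1-\varepsilon]$ we have

$$1/w(t)\le\Xi:=1+\big(1+h^{-1}\big|\log(\|d\|_F/D)\big|\big)^2.$$

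Given $U$, $\|d\|_F^2$ is a polynomial of degree four in $\xi$. Markov's inequality and (F3) thus give $\Xi\lesssim1$.

Let $N'$ be the number of breakpoints in this range of $\alpha$, so that $\hat N_k(\varepsilon)\le1+N'$. By Cauchy–Schwarz and (5.6),

$$N'\le\Big(\gamma^2\sum_\nu\frac{w(t_\nu)}{\Delta_\nu}\Big)^{1/2}\Big(\frac{\Xi\,nd_{\max}}{\gamma^2}\Big)^{1/2}.$$

A second application of Cauchy–Schwarz, with Lemma 5, yields

$$(\mathbb EN')^2\le\pi hn\;\mathbb E\Lambda\;\mathbb E\big[\Xi\,d_{\max}\gamma^{-2}\big].\tag{5.8}$$

By Lemmas 3 and 4,

$$\frac\Lambda n\le4e_*+\frac{8\max_i\|\hat f_i\|}{Ld_{\min}}\lesssim\sqrt{\ell/L}.$$

So the right side of (5.8) is at most $Chn^2T\sqrt{\ell L}$. This proves (3.2).

Under Assumption 2, let $g_{ij}$ be the deterministic unit vector along $\mu_i-\mu_j$. Then $\|\hat f_i-\hat f_j-d_{ij}g_{ij}\|\le4e_*$, and therefore

$$\frac\Lambda n\le2\max_{i\ne j}|\langle g_{ij},R_i-R_j\rangle|+\frac{16e_*^2+8\max_i\|\hat f_i\|/L}{d_{\min}}\lesssim\sqrt{\frac\ell T}+\frac{\ell}{L\delta}\le C\sqrt{\frac\ell T}.$$

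The right side of (5.8) is now at most $Chn^2\delta^{-8}\sqrt{\ell T}$. This proves (3.3). □

### Proof of Theorem 3

Let $k_0$ be the largest integer with $4^{k_0}\le\sqrt T/\ell^{12}$. For large $T$ we have $2\le k_0\le\log T$. Apply Lemma 1 with $q=2$ and $k_0$ groups, and construct the vectors (5.2). Then

$$Q\ge\frac{T^{1/4}}{2\ell^6},\qquad n_0\le14k_0^2,\qquad\beta\ge\frac{c}{k_0^6Q}.$$

Take $\lfloor n/n_0\rfloor\ge2$ copies and leave the remaining points isolated. Choose $k$ as in Lemma 2.

*Spectra.* Give each copy and each isolated point its own unit vector $e\in\mathbb R^{p}$, where $p\le C\log n$ and all pairwise inner products are at most $1/20$ in absolute value. Normalized random sign vectors provide these, by Hoeffding's inequality. A point with index $j$ in its copy receives the vector $e\otimes v_j$, and an isolated point receives $e\otimes v_1$.

Denote the resulting vectors by $x_1,\dots,x_n\in\mathbb R^H$, where $H=pn_0\le C\ell^3$. Vectors from different copies, counting isolated points as copies, are at distance at least $\sqrt{1.9}>1+10n_0W\beta$. By (5.2), the Gram matrix of any four vectors has eigenvalues at least $1/4-3/20=1/10$.

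Passing from a spectral density to the mean of its estimate multiplies $\cos(h\theta)$ by

$$m_h=\Big(1-\frac hT\Big)\frac1L\sum_{|j|<L/2}\cos\frac{2\pi hj}T.$$

This is at least $1/4$ for $h\le H$, because $H\le T/(3L)$. Let $\rho=1/(6\sqrt H)$, and take independent Gaussian series with

$$f_i(\theta)=2+\rho\sum_{h=1}^H\frac{x_{ih}}{m_h}\sqrt2\cos(h\theta)\in[1,3].$$

The $\mu_i-2$ are then an isometric image of the $\rho x_i$. Both assumptions hold, since $\rho/\sqrt{10}\ge\ell^{-2}$ for large $T$.

*Estimation error.* For $y\ne0$,

$$0\le\|y+z\|-\|y\|-\frac{\langle y,z\rangle}{\|y\|}\le\frac{\|z\|^2}{2\|y\|}.$$

By Lemma 3, with probability at least $1/2$, all pairs satisfy

$$\big|d_{ij}-\|\mu_i-\mu_j\|\big|\le C\Big(\sqrt{\frac\ell T}+\frac{\ell}{L\rho}\Big)\le\frac{\rho\beta}{16n_0Q}.$$

The last inequality holds for large $T$, because its right side is at least $c\ell^{5/2}/\sqrt T$. We work on this event. It implies $n\rho/2\le\|d\|_F\le2n\rho$.

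*Locations.* Put $\hat b_{ij}=(d_{ij}/\rho-1)/\beta$. The clustering minimizes $\sum(\hat b_{ij}+ta_{ij})$, where now

$$\frac{1-\alpha}\alpha=\frac{t\rho\beta\|a\|_F}{\|d\|_F}.$$

If all copies coincide and the isolated points are at $0$, then $\beta\|a\|_F\le\beta Pn<n$. Translate one copy until $\beta\|a\|_F=n$. The range $1\le t\le2$ then corresponds to a subset of $1/5\le\alpha\le2/3$.

By (5.1), the spatial length of $G_{1,X}$ is strictly decreasing in $X$. Separate coincident points by a deterministic perturbation that preserves this order, keeps $\alpha$ within $[0.1,0.9]$, and changes each $ta_{ij}$ by at most $1/(16n_0Q)$.

*Counting.* Lemma 2 applies, so the copies are optimized separately. Within a copy, the cost of each forest differs from its value in Lemma 1 by at most $1/(8Q)$. Hence for $t\in J_1$ the optimum is always some $G_{1,X}$. At $t=1+(X+\frac12)/Q$ it is $G_{1,X}$.

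Since the spatial lengths decrease in $X$, the optimal $X$ is nondecreasing in $t$. Each copy therefore switches exactly $Q-1$ times.

Each switching time is a fixed nonzero multiple of $B_G-B_{G'}$ for two fixed forests in one copy. These variables have no atoms, as noted after Lemma 4, and different copies are independent. So the switching times are almost surely distinct. By monotonicity, no partition recurs. Thus

$$\mathbb E\hat N_k(0.1)\ge\tfrac12(Q-1)\lfloor n/n_0\rfloor\ge c\,nT^{1/4}\ell^{-8}\ge nT^{1/4}\ell^{-9}$$

for large $T$. □
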